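# RESTARTED HOMOTOPY METHOD WITHOUT THE NORMAL CONE CONDITION FOR NONCONVEX PROGRAMMING AND PIECEWISE LINEAR CONTRACT DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Yu and Yang proved that a constraint shifting homotopy leads to a Karush-Kuhn-Tucker (KKT) point if the shifted feasible sets are bounded, satisfy a constraint qualification, and start from a set with the normal cone property. We remove the normal cone condition by restarting the homotopy. For $C^3$ data, with probability one, KKT points are obtained as the limit points of one final path or of the restart points. For real analytic data, only finitely many restarts occur, however degenerate the KKT points are, and the final path converges. From a strictly feasible start, boundedness and the constraint qualification are needed only on a sublevel set. These two conditions hold for the first-order-approach program for piecewise linear contracts whenever the action interval is compact, the utility is smooth on $\mathbb R$ with $v'>0>v''$, the cost is smooth, and the density is smooth and positive with a nonconstant monotone likelihood ratio. The earlier hypotheses never hold for this class. If, in addition, every action has an interior Holmström contract and the mesh is fine, a single smooth path passes through a global solution of the program.

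*Key words and phrases.* Principal-agent model, piecewise linear contract, homotopy method, restart, nonconvex programming.

## 1. Introduction

We consider the computation of wage contracts in the hidden action model of Mirrlees [2]. The first-order approach [3] replaces the agent's optimization problem by its stationarity condition. When wages are piecewise linear in output, the result is a finite dimensional nonconvex program. Without this restriction on wages, the cheapest contract for a fixed action can be found by duality [4, 5]; see [6] for a recent algorithm.

Probability-one homotopies [7] were applied to nonconvex programming by Feng, Lin and Yu [8] and by Lin, Li and Yu [9] under the normal cone condition, which forbids an outer normal ray of the feasible set to meet the set again. Constraint shifting [10] imposes this condition only on a deformation of the feasible set. Zhu, Yu and Yang [1, Theorem 3.2] allowed general deformations and proposed the method for piecewise linear contracts.

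Other versions use quasi-normal cones [11] or admit unbounded sets under conditions at infinity [12]. To our knowledge, all convergence theorems for these homotopies on nonconvex sets keep a global geometric hypothesis that prevents the path from returning to the starting hyperplane. The recent paper [13] uses branch restarts in its implementation, but its theorem still assumes a cone avoidance condition, which fails on a circle.

Two other approaches need no cone condition. Pathfollowing with jumps [14, 15] assumes that the parametric problem is regular in the sense of Jongen, Jonker and Twilt, which restricts its degeneracies to a short list of types. Descent and barrier methods reach approximate KKT points under a constraint qualification, in a number of stages whose bound grows as the tolerance decreases; see, e.g., [16].

In this paper, we abandon a path when one of two scalar tests is met and start again from the best point traced. The results are as follows.

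1. The normal cone condition is deleted from [1, Theorem 3.2], and no geometric condition replaces it. Under the remaining hypotheses, almost surely, the method either ends with a path whose limit points solve the KKT system, or its restart points accumulate only at degenerate KKT points (Theorem 3.5).
2. For analytic data the second alternative is impossible. A finite number of paths leads to an exact KKT point, with no assumption of isolatedness, strict complementarity or second-order regularity.
3. From a strictly feasible start, boundedness and the constraint qualification are needed only on a sublevel set (Theorem 3.4). This covers the contract problem on every mesh under assumptions (P1) and (P2) below. Under those assumptions the feasible set is empty or unbounded, so [1, Theorem 3.2] does not apply.
4. Under (P1) and (P2), on fine meshes, a global solution of the contract problem lies on one smooth path if every action has an interior Holmström contract. For exponential utility and a feasible problem, finitely many paths suffice without that condition (Theorem 4.2 and Corollary 4.3).

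Restarting a homotopy is an old idea from simplicial fixed point methods (see [17]), and moving the centre of a quadratic term is the idea of the proximal point method. The main new step is Lemma 3.3, which controls a whole path near a degenerate point although the objective need not decrease along it. It is in the spirit of Milnor's arguments on small spheres [18], Thom's $a_f$ condition, and capture theorems for descent methods with analytic costs [19].

Section 2 describes the model and collects known tools. Section 3 presents the method and proves its convergence. Section 4 applies it to contract design, and Section 5 concludes.

## 2. The model

### 2.1. The principal-agent model with piecewise linear contracts

Output lies in $X=[x_0,x_m]$ and has density $f(x,a)$, where the action $a$ lies in $A=[a_l,a_u]$, $a_l<a_u$. The agent has utility $v(s)-c(a)$ and reservation utility $V_0$. Given nodes $x_0<\dots<x_m$ with hat functions $b_j$, a contract is $s=\sum_j s_jb_j$. Put $\theta=(a,s_0,\dots,s_m)$ and

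$$
\begin{gathered}
\phi(\theta)=\int(s-x)f,\qquad h(\theta)=\int v(s)f_a-c'(a),\\
g_1(\theta)=V_0+c(a)-\int v(s)f,\qquad g_2(\theta)=a-a_u,\qquad g_3(\theta)=a_l-a,
\end{gathered}\tag{1}
$$

where integrals are over $x\in X$. The problem is

$$\min\ \phi(\theta)\quad\text{s.t.}\quad g(\theta)\le0,\quad h(\theta)=0.\tag{2}$$

This is problem (9) of [1], with the linear continuity constraints eliminated. Let $\Omega$ be its feasible set and $\Omega^0=\{\theta\in\Omega:g(\theta)<0\}$. We use two assumptions.

**(P1)** $v\in C^3(\mathbb R)$, $v'>0$ and $v''<0$. The functions $c$ and $f$ are $C^4$, and $f>0$ on $X\times A$.

**(P2)** For each $a\in A$, the likelihood ratio $\ell=f_a/f$ is nondecreasing and nonconstant in $x$.

We extend $c$ and $f$ in a $C^4$ way to all real $a$. Note that $\int\ell f=0$ for $a\in A$.

**Lemma 2.1.** *Suppose that (P1) and (P2) hold and $\Omega\ne\emptyset$.*

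*(i) The vectors $\nabla_sg_1$ and $\nabla_sh$ are linearly independent whenever $a\in A$. Hence the active constraint gradients are linearly independent on $\Omega$, and $\Omega^0\neq\emptyset$.*

*(ii) Every sublevel set of $\phi$ in $\Omega$ is bounded.*

*(iii) $\Omega$ is unbounded.*

*(iv) For every $(a,s)\in\Omega$, some linear contract is feasible with the same action and the same value of $g_1$.*

**Proof.** (i) Suppose that $\int b\,(\alpha+\beta\ell)v'(s)f=0$ for every contract $b$. Taking $b=1$ shows that $\alpha+\beta\ell$ has a zero $x^*$. For $b=x-x^*$ the integrand does not change sign, so it vanishes identically. By (P2), $\alpha=\beta=0$. The constraints $g_2,g_3$ involve only $a$ and are never both active. This gives the independence of all active gradients, and the implicit function theorem then gives strictly feasible points.

(ii) Two tangent lines of $v$ give $v(s)\le\alpha s-\beta|s|+C$ with $\alpha,\beta>0$. So on $\Omega$,
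$$\beta\int|s|f\le\alpha\int sf+C-V_0-c(a).$$
The right side is bounded above on a sublevel set, and $f$ is bounded away from zero.

(iii) Fix a feasible action. If its feasible contracts formed a bounded set, $g_1$ would attain a minimum on that set. This would also be a minimum of $g_1(a,\cdot)$ on all of $\{s:h(a,s)=0\}$. The Lagrange multiplier rule contradicts (i).

(iv) For each slope $p$ there is a unique $q$, continuous in $p$, with $\int v(q+px)f=\int v(s)f$. If $p$ exceeds all slopes of $s$, then $v(q+px)-v(s)$ has the sign of $x-x^*$ for some $x^*$. Therefore
$$h(a,q+px)=\int\big(v(q+px)-v(s)\big)\big(\ell-\ell(x^*,a)\big)f\ge0.$$
The reverse inequality holds if $p$ is below all slopes of $s$. Some intermediate $p$ gives $h=0$. ∎

### 2.2. The general program

From here until Section 4, (2) is any program in $\mathbb R^n$ with finitely many constraints and $C^3$ data. Its KKT system is

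$$\nabla\phi(\theta)+\nabla g(\theta)y+\nabla h(\theta)z=0,\quad Yg(\theta)=0,\quad y\ge0,\quad\theta\in\Omega,\tag{3}$$

where $Y=\operatorname{diag}(y)$. *Positive-linear independence* (PLI) holds at $\theta\in\Omega$ if $\nabla g\,y+\nabla h\,z=0$, $Yg=0$ and $y\ge0$ imply $(y,z)=0$. This is the Mangasarian-Fromovitz condition.

We call a KKT point $\bar\theta$ *flat* if there are $\theta^j\in\Omega\setminus\{\bar\theta\}$, $y^j\ge0$ and $z^j$ such that $\theta^j\to\bar\theta$, $Y^jg(\theta^j)=0$ and
$$\nabla\phi(\theta^j)+\nabla g(\theta^j)y^j+\nabla h(\theta^j)z^j=o(\|\theta^j-\bar\theta\|).$$
Without constraints, this means that the Hessian is singular. By the inverse function theorem, a KKT point with independent active gradients, strict complementarity and a nonsingular reduced Hessian is not flat.

A point is *exceptional* if it is a flat KKT point and $\phi,g,h$ are not all real analytic near it. Thus an analytic program has no exceptional points.

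We use two known results. The first is the parametrized Sard theorem [7].

**Lemma 2.2.** *Let $B\subset\mathbb R^p$ and $O\subset\mathbb R^q$ be open, and let $\Phi:B\times O\to\mathbb R^k$ be $C^r$ with $r>\max\{0,q-k\}$. If $0$ is a regular value of $\Phi$, it is a regular value of $\Phi(b,\cdot)$ for almost every $b$.*

A set or map is *definable* if it is globally subanalytic, that is, described by a first-order formula in polynomials and restrictions of analytic functions to compact boxes. For (a) and (b) below see [20]. Part (c) is Puiseux's theorem with a parameter [21]; it also follows from the subanalytic preparation theorem [22].

**Lemma 2.3.** *(a) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,r_0)$ is constant or strictly monotone near $0$.*

*(b) A definable family of nonempty sets has a definable selection. Connected components of definable sets are definable. Bounded definable curves have finite length.*

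*(c) Given finitely many definable functions on $(0,r_0)\times(0,\delta_0)$, there are an open interval $J\subset(0,r_0)$, a number $\delta_1>0$ and an integer $N\ge1$ such that on $J\times(0,\delta_1)$ each function either vanishes identically or has the form*
$$P(r,\delta)=\delta^qE(r,\delta^{1/N}).\tag{4}$$
*Here $q$ is rational, and $E$ is analytic and nowhere zero on a neighbourhood of $J\times[0,\delta_1^{1/N})$.*

## 3. Restarted constraint shifting homotopy method

Let $\tilde g(\theta,t)$ and $\tilde h(\theta,t)$, $0\le t\le1$, be shifted constraints, with feasible sets $\Omega(t)$ and strictly feasible sets $\Omega^0(t)$. Gradients are taken in $\theta$. The conditions of [1] are:

**(A1)** $\tilde g$ and $\tilde h$ are $C^3$.

**(A2)** $\tilde g(\cdot,0)=g$ and $\tilde h(\cdot,0)=h$.

**(A3)** Each $\Omega^0(t)$ is nonempty, and $\bigcup_t\Omega(t)$ is bounded.

**(A4)** PLI holds at every point of every $\Omega(t)$.

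**(A5)** For $\theta\in\Omega(1)$, the cone $\theta+\{\nabla\tilde g(\theta,1)y+\nabla\tilde h(\theta,1)z:y\ge0,\ Y\tilde g(\theta,1)=0\}$ meets $\Omega(1)$ only at $\theta$.

In [1], (A5) is written for points with an active inequality, but it is used at all points. We never assume it.

For $\sigma\in[0,1]$, $\chi\in\{0,1\}$, a centre $u\in\Omega^0(\sigma)$, a vector $\eta>0$ and $\xi\in\mathbb R^n$, put $w=(\theta,y,z)$ and

$$
H(w,t)=\begin{pmatrix}
(1-t)\big(\chi\nabla\phi(\theta)+\nabla\tilde g(\theta,\sigma t)y\big)+\nabla\tilde h(\theta,\sigma t)z+t(\theta-u)+t(1-t)\xi\\
Y\tilde g(\theta,\sigma t)+t\eta\\
\tilde h(\theta,\sigma t)
\end{pmatrix}.\tag{5}
$$

The choice $\chi=\sigma=1$ is the homotopy of [1]. We use two instances of the same formula:

- the *feasibility homotopy*, with $\chi=0$;
- the *optimality homotopy*, with $\chi=1$ and $\sigma=0$, which involves only $\phi,g,h$.

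By a *zero* we mean a solution of $H=0$ with $0<t\le1$ and $\tilde g(\theta,\sigma t)<0$, so that $y>0$. Write
$$d=\|\theta-u\|,\qquad\varepsilon=\max\Big\{\|\xi\|,\sum_i\eta_i\Big\}.$$

A path starts at $(w^0,1)$, where $w^0=(u,y^0,0)$ and $y_i^0=-\eta_i/\tilde g_i(u,\sigma)$. Fix any $\kappa>0$ and, for the optimality homotopy, a level $\bar\phi>\phi(u)$. The path is *cut* at its first point after the start where

$$1-t=\kappa d^2,\qquad\text{or, for the optimality homotopy only,}\qquad\phi(\theta)=\bar\phi.\tag{6}$$

The first test detects both a return to $t=1$ and an escape to infinity. Let $L=\{\theta\in\Omega:\phi(\theta)\le\bar\phi\}$.

**Algorithm 3.1.** Fix $\kappa>0$ and positive numbers $\varepsilon_k\to0$. For path $k=0,1,\dots$ of either phase, choose $\eta>0$ with $\sum_i\eta_i\le\varepsilon_k$, and then draw $\xi$ uniformly from the ball $\|\xi\|\le\varepsilon_k$.

*Phase I* (omitted if a point $u^0\in\Omega^0$ is known). Start with $\theta^0\in\Omega^0(1)$ and $\sigma_0=1$. Trace the feasibility path with $u=\theta^k$ and $\sigma=\sigma_k$. If it is cut, take a point of the traced closed arc with least $t$, and restart with $\theta^{k+1}=\theta$, $\sigma_{k+1}=\sigma_kt$. Otherwise let $u^0$ be the limit of $\theta$ along the path.

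*Phase II.* Fix $\bar\phi>\phi(u^0)$. Trace the optimality path with $u=u^k$. If it is cut, take a point of the traced closed arc with least $\phi(\theta)$, and restart with $u^{k+1}=\theta$. A path that is not cut is called *final*.

**Example 1.** Restarts cannot simply be omitted. Minimize $\phi=\theta_2(2+\theta_1)$ subject to $\|\theta\|^2=1$, with no shift. Conditions (A1)-(A4) hold. Put $\theta=(\cos\beta,\sin\beta)$, $u=(0,1)$ and $\xi=0$. The tangential part of (5) is
$$(1-t)(2\cos\beta+\cos2\beta)-t\cos\beta=0.$$
On $[\pi/2,3\pi/2]$ we have $2\cos\beta+\cos2\beta\le-1$. So the path stays in $t\ge1/2$ and returns to $t=1$ at $(0,-1)$. It is a compact regular arc transversal to $t=1$, and hence the failure persists for all nearby $u$ and $\xi$.

Our first lemma is a barrier version of the usual prox-regularity estimate. Below, $C$ denotes a constant that may change from line to line.

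**Lemma 3.1.** *Let $T$ be a compact set of pairs $(\theta,\tau)$ with $\theta\in\Omega(\tau)$, at all of which PLI holds. On $T$, for all $\alpha\ge0$ and all $z$,*
$$\|\alpha\|+\|z\|\le C\Big(\|\nabla\tilde g\,\alpha+\nabla\tilde h\,z\|+\sum_i\alpha_i|\tilde g_i|\Big).\tag{7}$$
*Every zero of either homotopy with $(\theta,\sigma t)\in T$ satisfies*
$$(1-t)\|y\|+\|z\|\le C\big[td+(1-t)(\chi+t\varepsilon)\big].\tag{8}$$
*Moreover, there are $\rho_0\in(0,1]$ and $C_0>0$ such that, if also $d,\varepsilon\le\rho_0$, then*
$$d^2\le C_0(1-t)\big(\varepsilon+(\chi+\sigma)d\big).\tag{9}$$
*The constants depend only on $T$ and the data.*

**Proof.** The expression in parentheses in (7) is continuous and positively homogeneous in $(\alpha,z)$. By PLI it is positive when $(\alpha,z)\ne0$. Compactness gives (7).

At a zero, put $\alpha=(1-t)y$. Then
$$\nabla\tilde g\,\alpha+\nabla\tilde h\,z=t(u-\theta)-(1-t)(\chi\nabla\phi+t\xi),\qquad\sum_i\alpha_i|\tilde g_i|\le t(1-t)\varepsilon.\tag{10}$$
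So (7) gives (8).

Let $d\le1$ and $e=d^2+\sigma(1-t)$. Since $u\in\Omega(\sigma)$, Taylor's formula at $(\theta,\sigma t)$ gives
$$\nabla\tilde g_i^T(u-\theta)\le|\tilde g_i|+Ce,\qquad|\nabla\tilde h_j^T(u-\theta)|\le Ce.$$
Multiply the equation in (10) by $u-\theta$ and use (8):
$$td^2\le t(1-t)\varepsilon+C(1-t)(\chi+t\varepsilon)d+C\big[td+(1-t)(\chi+t\varepsilon)\big]e.$$
For small $\rho_0$, the term $Ctd^3$ is absorbed on the left. Since $\chi\sigma=0$ and $d,\varepsilon\le1$, we obtain
$$td^2\le C(1-t)(t\varepsilon+t\sigma d+\chi d).$$
If $\chi=0$, divide by $t$. If $\chi=1$, add the inequality $(1-t)d^2\le(1-t)d$. In both cases (9) follows. ∎

**Lemma 3.2.** *For the feasibility homotopy assume (A1), (A2) and (A4). For the optimality homotopy assume PLI on $L$. For every admissible $u$ and $\eta$ and almost every $\xi$, a $C^2$ path of zeros starts at $(w^0,1)$. Either it is cut after a compact arc, or it is bounded and $t\to0$ along it. In the latter case:*

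*(i) for the optimality homotopy, every limit point of $w$ solves (3) and has $\theta\in L$;*

*(ii) for the feasibility homotopy, $\theta$ converges to a point of $\Omega^0$.*

**Proof.** Let $Z$ be the set of zeros with $t<1$ at which $\nabla\tilde h$ has full column rank. On $Z$, the derivative of $H$ in $(\xi,y,\theta)$ is block triangular with diagonal blocks $t(1-t)I$, $\operatorname{diag}(\tilde g)$ and $\nabla\tilde h^T$. It is therefore onto. By Lemma 2.2, $Z$ is a $C^2$ one-dimensional manifold for almost every $\xi$.

At the start,
$$\frac{\partial H}{\partial w}(w^0,1)=\begin{pmatrix}I&0&\nabla\tilde h\\Y^0\nabla\tilde g^T&\operatorname{diag}(\tilde g)&0\\\nabla\tilde h^T&0&0\end{pmatrix}$$
is nonsingular. So $Z'=Z\cup\{(w^0,1)\}$ is a manifold with exactly one boundary point. The component of that point is closed in $Z'$ and diffeomorphic to $[0,\infty)$. This is the path. Near the start $d=O(1-t)$, so an initial segment is not cut.

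Suppose that the path is never cut. Then $\kappa d^2\le1-t$ along it, and $\theta\in L$ in the optimality case. Thus $(\theta,\sigma t)$ stays in a compact set on which PLI holds, and (8) bounds $(1-t)y$ and $z$.

Take a sequence of path parameters tending to infinity, and suppose that $t\to t^*>0$ along it.

- If $t^*<1$, a subsequence of $w$ converges. The equations $y_i|\tilde g_i|=t\eta_i$ and PLI put its limit in $Z$.
- If $t^*=1$, then $d\to0$. Hence $y\to y^0$, and $z\to0$ by (8).

In both cases the end of the path accumulates in $Z'$, which is impossible. Therefore $t\to0$ and $w$ is bounded. Passing to the limit in (5) proves (i).

For (ii), (8) with $\chi=0$ shows that $\hat y=y/t$ and $\hat z=z/t$ are bounded. They satisfy
$$(1-t)\nabla\tilde g\,\hat y+\nabla\tilde h\,\hat z+\theta-u+(1-t)\xi=0,\qquad\hat Y\tilde g+\eta=0,\qquad\tilde h=0.$$
Each limit point of $(\theta,\hat y,\hat z)$ solves this system at $t=0$ and has $g(\theta)<0$. By Lemma 2.2 and the same triangular structure, all such solutions are nonsingular for almost every $\xi$. They are then isolated. The limit set is connected, so it is one point. ∎

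The next lemma shows that a path started near a nonexceptional point can leave a small ball only at a strictly lower level.

**Lemma 3.3.** *Assume PLI on $L$. Let $\bar\theta\in\Omega$ be nonexceptional, with $\phi(\bar\theta)<\bar\phi$. For every sufficiently small $r>0$ there is $\delta>0$ with the following property. If $u\in\Omega^0$, $\|u-\bar\theta\|\le\delta$ and $\varepsilon\le\delta$, then every zero of the optimality homotopy with $t<1$ and $\|\theta-\bar\theta\|=r$ satisfies*
$$\phi(\theta)\le\phi(\bar\theta)-\delta.$$

**Proof.** Call $r$ *bad* if no such $\delta$ exists. For a bad $r$ and every $\delta>0$, there are parameters $u,\eta,\xi$ and a zero with
$$t<1,\quad\|\theta-\bar\theta\|=r,\quad\|u-\bar\theta\|\le\delta,\quad\varepsilon\le\delta,\quad\phi(\theta)>\phi(\bar\theta)-\delta.\tag{11}$$
Suppose that bad radii accumulate at $0$. We show that $\bar\theta$ is exceptional.

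*Step 1: $\bar\theta$ is a flat KKT point.* Apply Lemma 3.1 with $T=\{(\theta,0):\theta\in L,\ \|\theta-\bar\theta\|\le1\}$. Take a bad $r<\rho_0$ so small that $\phi<\bar\phi$ within distance $r$ of $\bar\theta$. Let $\delta\to0$ in (11). By (9), $1-t$ stays away from zero, and by (8), $y$ and $z$ are bounded.

Pass to a limit, divide the first block of (5) by $1-t$, and rescale $z$. We obtain $\theta\in L$, $y\ge0$, $z$ and $\nu\ge0$ such that, with $\Lambda=\phi+y^Tg+z^Th$,
$$\|\theta-\bar\theta\|=r,\quad\phi(\theta)\ge\phi(\bar\theta),\quad Yg(\theta)=0,\quad\nabla\Lambda(\theta)=-\nu(\theta-\bar\theta).\tag{12}$$
By (7), $\|y\|+\|z\|\le C(1+\nu r)$. For small $r$, every constraint active at $\theta$ is active at $\bar\theta$. Taylor's formula at $\theta$ therefore gives
$$0\le\phi(\theta)-\phi(\bar\theta)=\Lambda(\theta)-\Lambda(\bar\theta)\le-\nu r^2+C(1+\nu r)r^2.$$
So $\nu$, $y$ and $z$ are bounded as $r\to0$. Along a sequence of bad radii tending to zero, $(y,z)\to(\bar y,\bar z)$, and $(\bar\theta,\bar y,\bar z)$ solves (3). Hence
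$$\nabla\Lambda(\bar\theta)=\nabla g(\bar\theta)(y-\bar y)+\nabla h(\bar\theta)(z-\bar z).$$

Far along this sequence, $y_i\ne\bar y_i$ implies $y_i>0$. Then $g_i$ vanishes at both $\theta$ and $\bar\theta$, so $\nabla g_i(\bar\theta)^T(\theta-\bar\theta)=O(r^2)$. The same estimate holds for each $h_j$. Thus $\nabla\Lambda(\bar\theta)^T(\theta-\bar\theta)=o(r^2)$. The trapezoidal rule now gives
$$0\le\Lambda(\theta)-\Lambda(\bar\theta)=\tfrac12\big(\nabla\Lambda(\theta)+\nabla\Lambda(\bar\theta)\big)^T(\theta-\bar\theta)+O(r^3)=-\tfrac12\nu r^2+o(r^2).$$
Therefore $\nu\to0$, and (12) shows that $\bar\theta$ is flat.

*Step 2: the data are not analytic near $\bar\theta$.* Suppose that they are. For small $r$ and $\delta$, the tuples $(u,\eta,\xi,w,t)$ described by (11) form a definable family. By Lemma 2.3(a), all small radii are bad. By Lemma 2.3(b), we can select such a tuple as a definable function of $(r,\delta)$. Put
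$$F(r,\delta)=\phi(\theta(r,\delta))-\phi(\bar\theta),\qquad F_0(r)=\lim_{\delta\to0}F(r,\delta).$$
The limit exists by Lemma 2.3(a). It is definable, and $0\le F_0(r)\le Cr$. So on some interval $(0,r_0)$,
$$F_0\text{ is identically zero or strictly increasing.}\tag{13}$$

Apply Lemma 2.3(c) to $F$, the coordinates of $\theta$, and the functions $g_i(\theta)$. Fix $r$ in the resulting interval $J\subset(0,r_0)$, and let $\delta\to0$. For a function $P$ of the form (4),
$$\partial_rP/P\ \text{ is bounded},\qquad\delta\,\partial_\delta P/P\to q.\tag{14}$$
Let $D$ be either $\partial_r$ or $\delta\partial_\delta$. By (14), the quotients $Dg_i/g_i$ are bounded. Since $\theta$ is bounded, $D\theta$ is bounded too.

Multiply the first block of (5) by $D\theta/t$. We have $\nabla h^TD\theta=0$ and $y_i=-t\eta_i/g_i$. Hence
$$
\begin{aligned}
\frac{1-t}{t}DF&=-\big(\theta-u+(1-t)\xi\big)^TD\theta+(1-t)\sum_i\eta_i\frac{Dg_i}{g_i}\\
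&=-(\theta-\bar\theta)^TD\theta+O(\delta).
\end{aligned}
$$
Differentiating $\|\theta-\bar\theta\|^2=r^2$, we conclude that
$$\frac{1-t}{t}\,\partial_rF\to-r,\qquad\frac{1-t}{t}\,\delta\,\partial_\delta F\to0.\tag{15}$$
In particular, $\partial_rF<0$ for small $\delta$. So $F$ does not vanish identically, and $F=\delta^qE(r,\delta^{1/N})$. By (14) and (15),
$$q=\lim_{\delta\to0}\frac{\delta\,\partial_\delta F}{\partial_rF}\cdot\frac{\partial_rF}{F}=0.$$
Thus $F_0(r)=E(r,0)\neq0$ and $F_0'(r)=\lim_{\delta\to0}\partial_rF\le0$ for every $r\in J$. This contradicts (13). ∎

**Theorem 3.4.** *Let $\phi,g,h$ be $C^3$, let $u^0\in\Omega^0$ and $\bar\phi>\phi(u^0)$, and suppose that PLI holds on $L$. Put $L_0=\{\theta\in\Omega:\phi(\theta)\le\phi(u^0)\}$. With probability one, Phase II is well defined and has the following properties.*

*(i) If there is a final path, it is bounded, $t\to0$ along it, and its limit points solve (3) with $\theta\in L$. If the data are analytic near $L$, the final path has finite length and converges to one solution of (3).*

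*(ii) If there is no final path, every accumulation point of $\{u^k\}$ is exceptional, and in particular is a KKT point.*

*(iii) Suppose that $L_0$ is bounded and has no exceptional point, as is the case for analytic data with bounded $L_0$. Then there is a final path. The number of restarts is bounded by a constant that depends only on the data, $\kappa$, $\{\varepsilon_k\}$, $\bar\phi$ and $\phi(u^0)$.*

**Proof.** At each restart, Lemma 3.2 excludes only a null set of $\xi$. So with probability one it applies to every path. This gives the first assertion of (i).

If the data are analytic near $L$, cover the $\theta$-projection of the final path by finitely many compact boxes near which they are analytic. The part of $Z$ over these boxes is definable. The path without its starting point is a connected component of that part. By Lemma 2.3(b) it has finite length, and so it converges.

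For (ii) and (iii), note that $\phi(u^k)$ is nonincreasing, because each traced arc contains its starting point. We prove the following claim.

*Every nonexceptional $\bar\theta\in L_0$ has a neighbourhood $U$ and a number $\delta>0$ such that, if $u^k\in U$, $\varepsilon_k\le\delta$ and path $k$ is cut, then*
$$\phi(u^{k+1})\le\phi(u^k)-\delta/2.\tag{16}$$

Take $\rho_0,C_0$ for the set $T$ used in Lemma 3.3. Choose $r$ so small that Lemma 3.3 applies, $2r\le\rho_0$, $3\kappa C_0r<1$, and $\phi<\bar\phi$ on the closed ball $B$ of radius $r$ about $\bar\theta$. Take $\delta<r$ from that lemma, and let
$$U=\{u:\|u-\bar\theta\|<\delta,\ \phi(u)>\phi(\bar\theta)-\delta/2\}.$$
Let $u^k\in U$ and $\varepsilon_k\le\delta$. At a zero with $\theta\in B$ and $t<1$ we have $d\le2r$, and (9) gives
$$\kappa d^2\le3\kappa C_0r(1-t)<1-t.$$
So neither test in (6) can be met over $B$. A path that is cut must first cross $\partial B$, and there $\phi\le\phi(\bar\theta)-\delta$ by Lemma 3.3. This proves (16).

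Suppose that there are infinitely many restarts and that $\bar\theta$ is an accumulation point. Then $\bar\theta\in L_0$ and $\phi(u^k)\to\phi(\bar\theta)$. If $\bar\theta$ were nonexceptional, (16) would hold infinitely often, which is impossible. This proves (ii).

In (iii), finitely many of the neighbourhoods $U$ cover the compact set $L_0$. Let $\delta_*$ be the least of their numbers $\delta$, and let $\varepsilon_k\le\delta_*$ for $k\ge k_0$. By (16), the number of restarts is at most
$$k_0+\frac{2}{\delta_*}\Big(\phi(u^0)-\min_{L_0}\phi\Big).\qquad∎$$

We now treat infeasible starts under the hypotheses of [1], with (A5) deleted.

**Theorem 3.5.** *Suppose that $\phi$ is $C^3$ and (A1)-(A4) hold. For every $\theta^0\in\Omega^0(1)$, with probability one, Phase I reaches a point of $\Omega^0$ after finitely many restarts. Phase II then has one of two outcomes:*

*(a) after finitely many restarts, a bounded final path approaches $t=0$, and all its limit points solve (3);*

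*(b) the sequence $\{u^k\}$ is infinite and bounded, and all its accumulation points are flat KKT points.*

*If $\phi,g,h$ are analytic near $\Omega$, then (a) holds, and the final path has finite length and converges.*

**Proof.** Apply Lemma 3.1 to the compact set $T=\{(\theta,\tau):0\le\tau\le1,\ \theta\in\Omega(\tau)\}$. Choose $0<\rho\le\rho_0$ with $2\kappa C_0\rho<1$. Let $k$ be so large that $\varepsilon_k\le\min\{\rho,\rho^2/(2C_0)\}$.

By (9), feasibility path $k$ cannot be cut while $d\le\rho$. If it is cut, it therefore contains a point with $d=\rho$. At that point (9) gives
$$\rho^2\le\rho^2/2+C_0\rho\,\sigma_k(1-t).$$
Hence $\sigma_k-\sigma_{k+1}\ge\rho/(2C_0)$. Since $0<\sigma_k\le1$, this can happen only finitely often. By Lemma 3.2(ii), the first uncut path leads to a point of $\Omega^0$. The set $\Omega$ is compact and satisfies PLI, so Theorem 3.4 gives the remaining assertions. ∎

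**Remark 1.** The algorithm does not use $\rho_0$, $C_0$ or $\delta_*$. Each path is a path of the homotopy of [1], and the only additions are to monitor (6) and store the best point. The theorems concern exact paths. The bound on the number of restarts involves no tolerance, but it is not explicit, and it does not bound the work of tracing.

## 4. Application to contract design and an example

We return to the functions (1). The first result holds on every mesh.

**Theorem 4.1.** *Suppose that (P1) and (P2) hold and $\Omega\neq\emptyset$. Then $\Omega^0\ne\emptyset$, and from every $u^0\in\Omega^0$, with probability one, Phase II has outcome (a) or (b) of Theorem 3.5. If $v$ is analytic on $\mathbb R$, $c$ near $A$, and $f$ near $X\times A$, then after finitely many restarts a path of finite length converges to a solution of (3).*

**Proof.** Lemma 2.1 gives a strictly feasible point, PLI and bounded sublevel sets. In the analytic case, each integral in (1) is a finite sum of integrals of jointly analytic functions over compact intervals, and so is analytic near $\Omega$. Apply Theorem 3.4. ∎

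**Remark 2.** By Lemma 2.1(iii), no shift of this problem satisfies both (A2) and (A3). By Lemma 2.1(iv), $u^0$ can be taken to be a linear contract. Given an action and a utility level attained by some strictly feasible contract, it is found from two nested scalar equations.

On fine meshes we can replace a KKT point by a global solution. We follow Grossman and Hart [5] in minimizing the cost for each action first.

Let $W$ be the range of $1/v'$, an open interval in $(0,\infty)$, and let $\psi:W\to\mathbb R$ be the inverse of $1/v'$. For multipliers $(\lambda,\mu)$ put $\omega=\lambda+\mu\ell(\cdot,a)$. Call an action $a$ *regular* if it has an interior Holmström contract [4]: for some $(\lambda,\mu)$ we have $\omega(X)\subset W$, and the contract $\psi(\omega)$ satisfies $g_1=h=0$. This notion does not depend on the mesh.

For parameters $(a,\tau)\in A\times[0,1]$, consider the following system in $(s,\lambda,\mu)$:
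$$
\begin{gathered}
\int b_j\big(1-\omega v'(s)\big)f=0,\qquad j=0,\dots,m,\\
\int v(s)f=V_0+c(a),\qquad\int v(s)\ell f=\tau c'(a).
\end{gathered}\tag{17}
$$
Let $\Delta=\max_j(x_j-x_{j-1})$.

**Theorem 4.2.** *Suppose that (P1) and (P2) hold, and let $A'\subset A$ be a compact interval of regular actions. There are $\Delta_0,C>0$ such that the following hold whenever $\Delta\le\Delta_0$.*

*(i) For each $(a,\tau)\in A'\times[0,1]$, system (17) has exactly one solution with $\omega(X)\subset W$. It is nonsingular and $C^2$ in $(a,\tau)$. At $\tau=0$ its contract is the constant wage $v^{-1}(V_0+c(a))$.*

*(ii) At $\tau=1$ its contract is the unique global solution of (2) with the action fixed at $a$. Its expected wage exceeds the minimum over all continuous contracts with $g_1\le0$ and $h=0$ by at most $C\Delta^4$.*

*In particular, let $(a,\tau)$ run along a smooth curve in $A'\times[0,1]$ that starts at $\tau=0$ and covers $A'\times\{1\}$. The resulting path passes through every global solution of (2) whose action lies in $A'$. If $A'=A$, a point of least $\phi$ on the part $\tau=1$ is a global solution.*

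**Proof.** *Step 1: unrestricted contracts.* For $\omega\in W$, put $\pi(\omega)=\min_{s\in\mathbb R}(s-\omega v(s))$. The minimizer is $\psi(\omega)$, so $\pi'=-v\circ\psi$ and $\pi''<0$. On the open convex set of multipliers with $\omega(X)\subset W$, define
$$Q(\lambda,\mu)=\int\pi(\omega)f+\lambda(V_0+c(a))+\mu\tau c'(a).$$
By (P2), its Hessian is negative definite. Regularity of $a$ says that $Q$ has a critical point when $\tau=1$.

Follow the curve $\partial_\lambda Q=0$ through that point. This curve does not depend on $\tau$, and on it
$$\frac{d\lambda}{d\mu}=-\frac{\int\ell\,\pi''(\omega)f}{\int\pi''(\omega)f}\in[-\max\ell,\,-\min\ell].$$
So the intervals $\omega(X)$ are nested and shrink as $\mu$ moves towards $0$. The curve therefore continues to $\mu=0$, where $\int v(\psi(\omega))\ell f=0$. By the intermediate value theorem, $Q$ has a critical point for every $\tau\in[0,1]$. It is the unique maximizer, and it is continuous in $(a,\tau)$ by the implicit function theorem.

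By compactness, there are $\rho,\delta>0$ and a compact interval $W'\subset W$, independent of $(a,\tau)$, with the following properties. On the closed disc $B$ of radius $\rho$ about the maximizer, $\omega(X)\subset W'$. On $\partial B$, $Q\le\max Q-\delta$.

*Step 2: existence on the mesh.* Define $Q_\Delta$ on $B$ by replacing $\int\pi(\omega)f$ with the minimum of $\int(s-\omega v(s))f$ over piecewise linear $s$. Since $\omega(X)\subset W'$, this functional is coercive and has a positive definite Hessian. Its minimizer is unique, depends differentiably on $(\lambda,\mu)$, and satisfies the first line of (17).

The functions $\psi(\omega)$ have uniformly bounded second derivatives in $x$, so their nodal interpolants have error $O(\Delta^2)$. As $\psi(\omega)$ minimizes the integrand pointwise,
$$0\le Q_\Delta-Q\le C\Delta^4\quad\text{on }B.\tag{18}$$
If $C\Delta^4<\delta$, then $Q_\Delta$ attains its maximum over $B$ in the interior. The vanishing of its gradient there is the second line of (17).

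*Step 3: optimality.* Take any solution of (17) with $\omega(X)\subset W$. Its contract uniquely minimizes the strictly convex functional $\int(s-\omega v(s))f$. It is therefore the unique cheapest piecewise linear contract satisfying the second line of (17). Since $\lambda=\int\omega f>0$, this remains true when the participation equation is relaxed to $g_1\le0$. The multipliers are unique by Lemma 2.1(i).

The Jacobian of (17) is a positive definite matrix bordered by two independent vectors, so it is nonsingular. The implicit function theorem gives the $C^2$ dependence. At $\tau=0$, the stated constant wage solves (17) with $\mu=0$ and $\lambda=1/v'(s)$.

At $\tau=1$, the same Lagrangian argument shows that $\max Q$ is the least expected wage over feasible continuous contracts. By (18), the solution of (17) has $\int sf=Q_\Delta(\lambda,\mu)\le\max Q+C\Delta^4$. This proves (i) and (ii). Global solutions of (2) exist by Lemma 2.1(ii), and the last assertions follow. ∎

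For exponential utility, regularity has an explicit criterion. Put $\ell_-=\min_x\ell$, $\ell_+=\max_x\ell$ and
$$K=-V_0-c(a),\qquad G_-=-c'(a)-\ell_-K,\qquad G_+=c'(a)+\ell_+K.$$

**Corollary 4.3.** *Let $v(s)=-e^{-\gamma s}$ with $\gamma>0$. Suppose that (P1) and (P2) hold and that (2) is feasible on some mesh. Every feasible action has $G_->0$ and $G_+>0$, and every action with these two properties is regular. There are finitely many compact intervals of regular actions, independent of the mesh, such that for all sufficiently small $\Delta$ a best point with $\tau=1$ on their paths is a global solution of (2).*

**Proof.** A feasible contract satisfies $\int e^{-\gamma s}f\le K$ and $\int\ell e^{-\gamma s}f=-c'(a)$. Since $\ell_-<0<\ell_+$,
$$0<\int|\ell-\ell_\pm|\,e^{-\gamma s}f\le G_\pm.\tag{19}$$

Now let $G_\pm>0$. Then $K>0$ and $\ell_-<-c'(a)/K<\ell_+$. Here $W=(0,\infty)$ and $v(\psi(\omega))=-1/(\gamma\omega)$. Take $\omega=\lambda(1+\beta\ell)$ with $-1/\ell_+<\beta<-1/\ell_-$.

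As $\beta\to-1/\ell_-$, the integral $\int f/(1+\beta\ell)$ diverges, because $\ell-\ell_-\le C(x-x_0)$. Meanwhile $\int(\ell-\ell_-)f/(1+\beta\ell)\le1/\beta$. So the mean of $\ell$ with weight $f/(1+\beta\ell)$ tends to $\ell_-$. Similarly it tends to $\ell_+$ at the other endpoint. Choose $\beta$ so that this mean equals $-c'(a)/K$, and then $\lambda>0$ so that $\int f/(\gamma\omega)=K$. This shows that $a$ is regular.

For a feasible contract, (19) gives $\int(1+|\ell-\ell_\pm|/G_\pm)e^{-\gamma s}f\le K+1$. By Jensen's inequality,
$$\gamma\int sf\ge\int\log\Big(1+\frac{|\ell-\ell_\pm|}{G_\pm}\Big)f-\log(K+1).$$
The right side tends to infinity as $G_\pm\to0$. This is uniform in $a$, since $f$ and $\ell_+-\ell_-$ are bounded away from zero and $\ell$ is uniformly Lipschitz.

By Lemma 2.1(iv), one linear contract bounds the optimal values from above on all meshes. So there is $\delta>0$, independent of the mesh, such that all optimal actions lie in $\{a\in A:G_-\ge\delta,\ G_+\ge\delta\}$. Cover this compact set by finitely many compact intervals on which $G_\pm>0$, and apply Theorem 4.2. ∎

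**Example 2.** Take the data of [1, Example 4] on $X=[0,1]$, with a compact action interval $A=[0,a_u]$:
$$f=(1+ax)e^{a(x-1)},\qquad v(s)=-e^{-s},\qquad c(a)=0.06a,\qquad V_0=-0.62.$$
Then $\ell=x/(1+ax)+x-1$ is increasing, with $\ell_-=-1$ and $\ell_+=1/(1+a)$. The data are analytic, so Theorem 4.1 gives convergence after finitely many restarts on every mesh. Moreover $G_-=0.56-0.06a$, and $G_->0$ implies $G_+>0$. If $a_u<28/3$, every action is regular, and on every sufficiently fine mesh one path of (17) contains a global solution.

## 5. Conclusions

With restarts, the homotopy of [1] yields KKT points under (A1)-(A4) alone. From a strictly feasible start, boundedness and PLI are needed only on a sublevel set. For analytic data, finitely many paths suffice and the last one converges. For data that are only $C^3$, we have not excluded infinitely many restarts, but the restart points can then accumulate only at flat KKT points.

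Under (P1) and (P2), these results apply to every feasible piecewise linear contract problem. On fine meshes, global solutions are obtained when all actions are regular or the utility is exponential. All statements concern the first-order-approach program (2). Utilities defined only on a half-line are not covered, and we report no numerical experiments.
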